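# Online Learning with Invisible Delays

Claude

*Autonomous unpublished manuscript*

## A Mirror descent with invisible delays

**Delays that the learner cannot measure** Quanrud and Khashabi [1] showed that `online-mirror-descent` with step size $\eta$ has regret $O(\eta^{-1}+\eta D)$ over $T$ rounds, where $D\ge T$ is the sum of the delays. The right step size gives $O(\sqrt D)$, which is optimal [2]. Their update reads only the sum of the subgradients delivered in each round. The step size, however, depends on $D$, and these sums do not reveal $D$.

Sometimes there is no single $D$ to reveal. For example, [1] suggests publishing search trees through a shared pointer while queries continue to be served from older trees. One reader of the pointer may be current while another is far behind, and both depend on the same published decisions. A step size suited to the first can be useless for the second. On $[-1,1]$, let the linear costs alternate between $2d$ copies of $+1$ and $2d$ copies of $-1$, where $2\eta d\le1$. A reader who follows gradient descent $d$ rounds late loses about $\eta d/2$ per round, while every fixed point loses nothing per period. For $\eta=1/\sqrt T$, a lag of order $\sqrt T$ gives linear regret.

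We ask whether one sequence of decisions can be good for all delays at once, when the learner is told nothing about them. We show that it can, and we determine the price. The algorithm of this section, `checkpoint-mirror-descent`, gives every reader regret
$$O\Big(\sqrt{D\ln(2D/T)}\Big),$$
where $D$ is that reader's own total delay. Section B shows that the logarithm is necessary and determines the trade-off between undelayed and delayed regret up to constant factors. Section C obtains the same guarantee for combinatorial decisions with $\sqrt T$ expected rebuilds.

The delay-adaptive methods that we know of [3, 4, 5, 6] use timestamps or count outstanding feedback, and with this information $O(\sqrt D)$ is attainable without knowing $D$ [5, 6]. Neither kind of information is available here. Anonymous sums of delayed losses have been studied for bandits with a known bound on the delay [7]. To our knowledge, the best earlier guarantee in our setting that retains $O(\sqrt T)$ undelayed regret is the bound $O(D/\sqrt T)$ from [1].

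The closest idea in earlier work is that of Asi et al. [8], who use an accumulated advantage over the experts as a budget, in order to follow few distinct experts. We use such an advantage to pay for a smaller step size. Splitting delayed regret into an undelayed term and a drift term is standard [1, 4, 6]. Our negative squared-distance terms resemble those of optimistic mirror descent [9], averaging with a stored iterate appears in Lookahead [10], and the shape of our bound recalls parameter-free learning [11].

**Regularizers and conjugates** Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Write $\bar\varphi$ for the Fenchel conjugate of $\varphi$. We call $\varphi$ *1-strongly convex* if
$$\varphi(\alpha x+(1-\alpha)z)\le\alpha\varphi(x)+(1-\alpha)\varphi(z)-\tfrac12\alpha(1-\alpha)\|x-z\|^2$$
for all $x,z$ and $\alpha\in(0,1)$.

**Lemma A.1** ([12, Theorem 23.5], [13, Lemma 2.19]). *A closed, proper, convex function $\varphi$ is 1-strongly convex if and only if $\bar\varphi$ is everywhere differentiable and $\|\nabla\bar\varphi(\bar x)-\nabla\bar\varphi(\bar z)\|\le\|\bar x-\bar z\|_*$ for all $\bar x,\bar z$. In that case, $x=\nabla\bar\varphi(\bar x)$ satisfies $\bar x\in\partial\varphi(x)$ and $\varphi(x)+\bar\varphi(\bar x)=\langle\bar x,x\rangle$.*

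Let $K$ be closed and convex. A *normalized regularizer* is a closed, 1-strongly convex function $\varphi$ with domain $K$, minimum $0$, and values at most $1$ on $K$. For $x=\nabla\bar\varphi(\bar x)$ and $z\in K$, Lemma A.1 and strong convexity give
$$\langle\bar x,z\rangle\le\bar\varphi(\bar x)+\varphi(z)-\tfrac12\|z-x\|^2.\tag{1}$$
Since $\bar\varphi(0)=0$, the case $\bar x=0$ shows that $K$ has diameter at most $\sqrt8$.

**Late feedback and stale readers** In round $t\in[T]$, the learner publishes a point $x_t\in K$ and the adversary picks a convex loss $f_t$. Two kinds of delay may occur.

- The subgradient $g_t\in\partial f_t(x_t)$ is delivered at the end of some round $b_t\ge t$. After round $t$, the learner sees only the sum $h_t=\sum_{s:\,b_s=t}g_s$. It is not told how many terms this sum has.
- A *reader* serves round $t$ from some version $a_t\in[t]$ and pays $f_t(x_{a_t})$. The learner is not told $a_t$.

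We may assume $b_t\le T$, because $h_T$ affects none of $x_1,\dots,x_T$. The delay of round $t$ is $d_t=b_t-a_t+1$, and the total delay is $D=\sum_td_t\in[T,T^2]$. The reader with $a_t=t$ recovers the regret and delays of [1]. The *undelayed* setting is $a_t=b_t=t$.

**Mirror descent with checkpoints** The algorithm has one parameter $R\ge1$. For each $k\in\{0,\dots,\lceil\log_2T\rceil\}$ it keeps a *checkpoint*, which consists of

- a dual point $\bar y_k$, initially $0$, and its primal point $y_k=\nabla\bar\varphi(\bar y_k)$;
- a weight $w_k$, initially $2^{-k}R$;
- a radius $\rho_k$, initially $0$, which shrinks at the fixed speed $\lambda_k=2^{-k}/R$.

Let $H_t=h_1+\dots+h_t$. Round $t$ has three steps.

1. With $V_t=\sum_kw_k$, set
$$\bar x_t=-\frac1{3V_t}\Big(H_{t-1}+\sum_kw_k\bar y_k\Big)\tag{2}$$
and publish $x_t=\nabla\bar\varphi(\bar x_t)$.
2. For each $k$, let $r=\|x_t-y_k\|$. If $r\ge\rho_k$, *refresh* the checkpoint:
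$$(\bar y_k,y_k)\leftarrow(\bar x_t,x_t),\qquad w_k\leftarrow(1+r^2/20)\,w_k,\qquad\rho_k\leftarrow\rho_k+r.$$
3. For each $k$, set $\rho_k\leftarrow\max\{\rho_k-\lambda_k,0\}$.

A round takes one evaluation of $\nabla\bar\varphi$ and $O(\log T)$ vector operations and norm evaluations.

By (2), the weighted average of $\bar x_t$ (with weight $3V_t$) and the checkpoints is $-H_{t-1}/(4V_t)$. This is the dual point of ordinary mirror descent with step size $1/(4V_t)$, so the published point overshoots that algorithm, away from the checkpoints. When the iterates travel far, the overshoot earns negative regret, and a refresh spends part of it on increasing $V_t$. The checkpoint of speed $\lambda$ collects on any motion faster than $\lambda$. Slower motion costs a reader only $O(\lambda D)$.

**Theorem A.2.** *Let $\varphi$ be a normalized regularizer on $K$, and let $f_1,\dots,f_T$ be convex functions with subgradients of dual norm at most $1$ throughout $K$. For any $R\ge1$ and any delivery times, `checkpoint-mirror-descent` publishes points such that, simultaneously for all readers $(a_t)$ and all $y\in K$,*
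$$\sum_{t=1}^Tf_t(x_{a_t})-\sum_{t=1}^Tf_t(y)=O\left(R+\sqrt{D\ln\left(2+D/R^2\right)}\right).$$
*The implied constant is absolute.*

The algorithm is deterministic, so the losses and both kinds of delay may be chosen adaptively. For a regularizer with modulus $\sigma$ and range $\omega$, and subgradients bounded by $L$, rescaling multiplies the bound by $L\sqrt{\omega/\sigma}$. With $R=\sqrt T$, the Euclidean regularizer gives regret $O(\operatorname{diam}(K)L\sqrt{D\ln(2D/T)})$. Negative entropy gives $O(\sqrt{\ln(n)\,D\ln(2D/T)})$ for $n$ experts.

*Proof of Theorem A.2.* For the analysis, run one more round with $h_{T+1}=0$, and let $V=V_{T+2}$ be the final total weight. Convexity and the bound on the subgradients give
$$f_s(x_{a_s})-f_s(y)\le\|x_{a_s}-x_s\|+\|x_s-x_{b_s+1}\|+\langle g_s,x_{b_s+1}-y\rangle.$$
Grouping the last terms by delivery time, the regret is at most
$$\sum_{t=1}^T\langle h_t,x_{t+1}-y\rangle+\sum_{s=1}^T\big(\|x_{a_s}-x_s\|+\|x_s-x_{b_s+1}\|\big).\tag{3}$$
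We bound the first sum by a quantity that decreases linearly in $V$, and the second by one that grows logarithmically in $V$.

*The first sum.* Define
$$\Phi_t=3V_t\,\bar\varphi(\bar x_t)+\sum_kw_k\bar\varphi(\bar y_k),$$
with the checkpoints taken at the start of round $t$. Fix $t$. Let $A$ be the set of checkpoints refreshed in this round, and let $w_k'$ denote the new weights. Equation (2) gives
$$3V_{t+1}\bar x_{t+1}=\mu\bar x_t+\sum_{k\in A}w_k\bar y_k-h_t,\qquad\text{where }\mu=3V_t-\sum_{k\in A}w_k'.$$
Since $w_k\le w_k'\le1.4\,w_k$, we have $\mu\ge\sum_{k\in A}w_k$ and $\mu+\sum_{k\in A}w_k\le3V_{t+1}$.

Take the inner product with $x_{t+1}$ and subtract $3V_{t+1}\varphi(x_{t+1})$. The left side becomes $3V_{t+1}\bar\varphi(\bar x_{t+1})$. On the right, apply (1) to $\bar x_t$ and to each $\bar y_k$. The total coefficient of $\varphi(x_{t+1})\ge0$ is nonpositive, so
$$\begin{aligned}3V_{t+1}\bar\varphi(\bar x_{t+1})\le{}&\mu\bar\varphi(\bar x_t)+\sum_{k\in A}w_k\bar\varphi(\bar y_k)-\langle h_t,x_{t+1}\rangle\\&-\frac12\sum_{k\in A}w_k\big(\|x_{t+1}-x_t\|^2+\|x_{t+1}-y_k\|^2\big).\end{aligned}$$
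By the triangle inequality, the quantity subtracted in the second line is at least
$$\frac14\sum_{k\in A}w_k\|x_t-y_k\|^2=5(V_{t+1}-V_t).$$
The checkpoints contribute $(3V_t-\mu)\bar\varphi(\bar x_t)+\sum_{k\notin A}w_k\bar\varphi(\bar y_k)$ to $\Phi_{t+1}$. Adding this to both sides yields
$$\Phi_{t+1}\le\Phi_t-\langle h_t,x_{t+1}\rangle-5(V_{t+1}-V_t).$$
Initially $\Phi_1=0$. At the end, (1) and (2) give $\Phi_{T+2}\ge-\langle H_T,y\rangle-4V$. Telescoping and using $V_1\le2R$, we obtain
$$\sum_{t=1}^T\langle h_t,x_{t+1}-y\rangle\le4V-5(V-V_1)\le10R-V.\tag{4}$$

*The second sum.* Fix any checkpoint $k$ and write $\lambda=\lambda_k$. Subscripts now denote rounds. Let $\rho_t$ be the radius of this checkpoint at the start of round $t$, and let $z_t$ be its primal point at the end of round $t$, with $z_0=x_1$. Put
$$r_t=\|z_t-z_{t-1}\|,\qquad q_t=\rho_t+r_t,\qquad E=\sum_{t=1}^{T+1}r_t^2.$$
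Steps 2 and 3 ensure that $\|x_t-z_t\|\le q_t$, and that $r_t\le q_t-q_{t-1}+\lambda$ for $t\ge2$. Hence, for $s\le t$,
$$\|x_t-x_s\|\le q_s+q_t+\sum_{\tau=s+1}^tr_\tau\le2q_t+\lambda(t-s).\tag{5}$$
In every round, either $r_t=0$ or $r_t\ge\rho_t$. In both cases,
$$q_t^2\le\rho_t^2+3r_t^2.\tag{6}$$
It follows that $\rho_{t+1}^2\le(q_t-\lambda)^2\le\rho_t^2+3r_t^2-2\lambda q_t+\lambda^2$. Summing from $\rho_1=0$ gives
$$\sum_{t=1}^Tq_t\le\frac{3E}{2\lambda}+\frac{\lambda T}2.\tag{7}$$

Many rounds may share a delivery time, so (7) does not yet bound $\sum_sq_{b_s+1}$. Let $I_s=\{s+1,\dots,b_s+1\}$ and $E_s=\sum_{t\in I_s}r_t^2$. Since $\rho_t\le q_{t-1}$, iterating (6) gives
$$q_{b_s+1}\le q_s+\sqrt{3E_s}.$$
Regard $r=(r_t)$ as a vector in $\mathbb R^{T+1}$. Let $e_s$ be its restriction to $I_s$, scaled to Euclidean length $1$, or $0$ if $E_s=0$. Then $\sqrt{E_s}=\langle r,e_s\rangle$. For $s\le s'$, the vectors $e_s$ and $e_{s'}$ are orthogonal unless $s'\le b_s$, which holds for at most $d_s$ values of $s'$. Therefore
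$$\sum_s\sqrt{E_s}\le\|r\|_2\,\Big\|\sum_se_s\Big\|_2\le\sqrt{2DE}.\tag{8}$$
By (5), (7) and (8), the second sum in (3) is at most
$$\lambda D+2\sum_s(q_s+q_{b_s+1})\le\lambda D+\frac{6E}\lambda+2\lambda T+2\sqrt{6DE}\le4\lambda D+\frac{12E}\lambda.\tag{9}$$

*Choosing the checkpoint.* Since $r_t^2\le8$, we have $\ln(1+r_t^2/20)\ge r_t^2/28$. The weight of checkpoint $k$ starts at $2^{-k}R$ and never exceeds $V$, so $E\le28\ln(2^kV/R)$. By (4) and (9), the regret is at most
$$10R+4\lambda_kD+\frac{336}{\lambda_k}\ln\frac{2^kV}R-V.$$
We eliminate $V$ using $\alpha\ln(V/\alpha)\le V$ with $\alpha=336/\lambda_k=336\cdot2^kR$. For every $k$, the regret is then at most
$$10R+4\lambda_kD+\frac{336}{\lambda_k}\ln\big(336\cdot4^k\big).\tag{10}$$
Let $D^*=\max\{D,R^2\}$ and $\Lambda=1+\ln(D^*/R^2)$. Since $1\le\Lambda\le D^*/R^2$ and $D^*\le T^2R^2$, the number $\sqrt{\Lambda/D^*}$ lies in $[1/(TR),1/R]$. Some checkpoint therefore has $\lambda_k\le\sqrt{\Lambda/D^*}<2\lambda_k$. For this checkpoint $4^k\le4D^*/R^2$, and (10) is $O(R+\sqrt{D^*\Lambda})$. This is the claimed bound. ■

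## B The price of invisibility

A learner that knows all delays to be at most $d$ can achieve regret $O(\sqrt{dT})$. The matching lower bound repeats each random cost $d$ times [2]. To force more, we use the learner's obligation to do well in case there is no delay.

On repeated costs, low undelayed regret requires the learner to move quickly, and quick movement hurts a late reader. A learner that moves also builds up an advantage, after which it can afford to stand still. The adversary therefore begins with a weak signal and repeatedly scales it up to outweigh this advantage. There is room for logarithmically many scales, and the learner must move at each one.

**Theorem B.1.** *There are absolute constants $c,C>0$ with the following property. Let $K=[-1,1]$, and let the losses be linear with slopes in $[-1,1]$. Let $R\ge\sqrt T$, and let $d\le T$ be an integer with $dT\ge CR^2$. Suppose that a possibly randomized learner has expected regret at most $R$ on every undelayed sequence. Then on some oblivious instance with all $d_t\le d$, the expected regret is at least*
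$$c\,\min\left\{T,\ \sqrt{dT\ln(dT/R^2)}\right\}.$$
*The instance may be chosen to have only late feedback ($a_t=t$), or only a stale reader ($b_t=t$).*

In the second case the learner receives every loss immediately, so timestamps on the feedback would not help. Theorems A.2 and B.1 together determine the trade-off. Suppose that $R/\sqrt T$ and $D/R^2$ exceed suitable constants and that $D\le T^2$. Among learners with undelayed regret at most $R$, the best possible worst-case regret under total delay at most $D$ is
$$\Theta\left(\min\left\{T,\ \sqrt{D\ln(D/R^2)}\right\}\right).$$
For the lower bound, take $d=\lfloor D/T\rfloor$. For the upper bound, run the algorithm with parameter a small constant multiple of $R$, and note that regret is always $O(T)$.

*Proof of Theorem B.1.* For linear losses, replacing each decision by its expectation given the observed sums preserves expected regret on every oblivious instance. We may therefore assume that the learner is deterministic. We construct a random instance with large expected regret. Fixing a suitable outcome then gives an oblivious instance.

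Let $X=dT/R^2$, so that $d\ge X\ge C$. Set
$$\ell=\lfloor d/2\rfloor,\qquad N=\lfloor T/(2\ell)\rfloor,\qquad J=\min\{N,\lceil\ln X\rceil\},\qquad m=\lfloor N/J\rfloor.$$
Then $\ell\ge d/3$, $N\ge T/(2d)$ and $m\ge N/(2J)$. For $C$ large enough,
$$\ell\sqrt m\ge\frac16\sqrt{\frac{dT}J}\qquad\text{and}\qquad\frac{\ell\sqrt m}{480R}\ge\frac{\sqrt{X/J}}{2880}\ge e^{J/4}.\tag{11}$$

*The observed sequence.* There are at most $J$ phases, followed by zeros. A phase has $m$ blocks, and a block has $\ell$ *quiet* rounds followed by $\ell$ *active* rounds. The learner observes
$$h_t=s_t+\nu_t/2.$$
Both terms vanish outside active rounds. In an active round, $\nu_t$ is a fresh uniform sign. In the active rounds of block $i$ of phase $j$, the *signal* is $s_t=\varepsilon_i\beta_j/\ell$, where the sign $\varepsilon_i$ and strength $\beta_j$ are chosen below.

Within phase $j$, let $u_i$ and $v_i$ be the learner's average decisions in the quiet and active halves of block $i$. Let $\Gamma_j=\sum_i|u_i-v_i|$. Define
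$$B_0=3R,\qquad\beta_j=\frac{10B_{j-1}}{\sqrt m},\qquad B_j=B_{j-1}+\beta_j(\sqrt m+\Gamma_j).\tag{12}$$
We stop before the first phase $j$ with $j>J$ or $\beta_j>\ell/16$. Thus $|s_t|\le1/16$ and $\beta_{j+1}\ge11\beta_j$. By (11), at least one phase is run.

Let $S_j$ be the sum of all signals through phase $j$, with $S_0=0$. To choose the signs in phase $j$, put
$$U(z)=\min\{|S_{j-1}/\beta_j+z|,\sqrt m\},\qquad U_i(z)=\mathbf E\,U(z+Y_{m-i}),$$
where the expectation is over a sum $Y_{m-i}$ of $m-i$ independent uniform signs. After seeing $u_i$, choose $\varepsilon_i$ to maximize $\varepsilon_iu_i+U_i(\varepsilon_1+\dots+\varepsilon_i)$. The average over the two choices is $U_{i-1}(\varepsilon_1+\dots+\varepsilon_{i-1})$. Hence $Z_j=\sum_i\varepsilon_iu_i$ satisfies
$$Z_j+\min\{|S_j|/\beta_j,\sqrt m\}\ge U_0(0).$$
By the symmetry of $Y_m$ and Khintchine's inequality $\mathbf E|Y_m|\ge\sqrt{m/2}$ [14],
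$$U_0(0)\ge\tfrac12\mathbf E\min\{|Y_m|,\sqrt m\}\ge\tfrac12\mathbf E\Big[|Y_m|-\frac{Y_m^2}{4\sqrt m}\Big]\ge\frac{\sqrt m}5.$$
Consequently, for every outcome of the noise,
$$Z_j\ge-\sqrt m\qquad\text{and}\qquad\beta_jZ_j+|S_j|\ge\beta_j\sqrt m/5.\tag{13}$$
The learner's loss on the signal in phase $j$ is
$$\sum_{t\text{ in phase }j}s_tx_t=\beta_j\sum_i\varepsilon_iv_i\ge\beta_j(Z_j-\Gamma_j).\tag{14}$$

*The learner must move.* Let $\Delta=\sum_{t\text{ active}}|x_t-x_{t-\ell}|$, and note that $\Delta\ge\ell\sum_j\Gamma_j$. The partial sums of $\nu_t$ and of $\nu_tx_t$ are martingales with variance at most $T/2$. By the Kolmogorov–Doob inequality, with probability at least $3/4$ both stay within $\pm2\sqrt T$ at all times. Suppose that this event occurs.

Any prefix of $(h_t)$, padded with zeros, is a valid undelayed instance. Every prefix therefore satisfies $\sum h_tx_t+|\sum h_t|\le R$, and so
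$$\sum s_tx_t+\Big|\sum s_t\Big|\le R+2\sqrt T\le B_0.$$
Apply this at the end of phase $j$. By (12)–(14), the signal loss in earlier phases is at least $B_0-B_{j-1}$. Thus
$$B_0\ge B_0-B_{j-1}+\beta_j\sqrt m/5-\beta_j\Gamma_j=B_0+\beta_j(\sqrt m/10-\Gamma_j).$$
It follows that $\Gamma_j\ge\sqrt m/10$, and hence
$$B_j/B_{j-1}=11+10\Gamma_j/\sqrt m\le120\Gamma_j/\sqrt m\le\exp(120\Gamma_j/\sqrt m).$$
If all $J$ phases are run, then $\sum_j\Gamma_j\ge J\sqrt m/10$. Otherwise the last $B_j$ exceeds $\ell\sqrt m/160$, which is at least $e^{J/4}B_0$ by (11), and so $\sum_j\Gamma_j\ge J\sqrt m/480$. In either case, (11) gives $\Delta\ge\sqrt{dTJ}/2880$. Therefore
$$\mathbf E\Delta\ge\sqrt{dTJ}/3840.\tag{15}$$

*The movement earns little.* We no longer restrict to the event above. Let $j^*$ be the last phase. Since $\sum_{j<j^*}\beta_j\le\beta_{j^*}/10$, the inequalities (13) give $\sum_j\beta_jZ_j+|S_{j^*}|\ge0$. By (14),
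$$\sum_ts_tx_t+\Big|\sum_ts_t\Big|\ge-\sum_j\beta_j\Gamma_j\ge-\Delta/16.$$
Let $\mathcal R_0=\sum_th_tx_t+|\sum_th_t|$ be the undelayed regret. Since $\mathbf E\sum_t\nu_tx_t=0$ and $\mathbf E|\sum_t\nu_t|\le\sqrt T$,
$$\mathbf E\mathcal R_0\ge-\mathbf E\Delta/16-\sqrt T/2.\tag{16}$$

*Hiding the delays.* For late feedback, let $\xi_t=\frac14\operatorname{sign}(x_{t-\ell}-x_t)$ for each active round $t$. Give round $t-\ell$ the slope $\xi_t$ and round $t$ the slope $h_t-\xi_t$, and deliver both at the end of round $t$. Rounds after the last phase have slope zero and no delay. All slopes lie in $[-1,1]$, the learner observes exactly $(h_t)$, and the sum of the slopes is unchanged. The regret is $\mathcal R_0+\Delta/4$.

For a stale reader, use the slopes $h_t$ with immediate feedback. Set $a_t=t-\ell$ if $t$ is active and $h_t(x_{t-\ell}-x_t)>0$, and $a_t=t$ otherwise. In an active round, $x_t$, $x_{t-\ell}$ and $s_t$ are determined before $\nu_t$, while $h_t$ has the sign of $\nu_t$ and magnitude at least $7/16$. The reader's expected regret is therefore at least $\mathbf E\mathcal R_0+\frac7{32}\mathbf E\Delta$.

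In both instances $d_t\le\ell+1\le d$, and by (16) the expected regret is at least $\frac5{32}\mathbf E\Delta-\sqrt T/2$. Since $d\ge C$, (15) shows that this is $\Omega(\sqrt{dTJ})$ for $C$ large enough. Finally, $dTJ\ge\min\{T^2/2,\ dT\ln X\}$. ■

## C Lazy leaders with stale readers

We return to the shared search tree. Here the decisions form a finite set, and each change of the published decision requires a rebuild. Kalai and Vempala's `follow-the-lazy-leader` limits the changes by rounding the cumulative cost to a randomly shifted grid [15]. With about $T/R$ changes, its delayed version has regret $O(R+D/R)$ [1, Theorem B.1].

We apply the same grid to the dual points of `checkpoint-mirror-descent`. Refreshing a checkpoint can make the dual point jump, but these jumps turn out not to increase the order of the path-length bound.

**Theorem C.1.** *Let $K\subseteq\mathbb R^n$ be finite with $L_1$-diameter at most $1$, let the cost vectors satisfy $\|c_t\|_1\le1$, and let $R\ge1$. There is a randomized learner that sees only the sums of the delivered costs and has the following guarantee against an oblivious adversary. Its published points $\hat x_1,\dots,\hat x_T\in K$ change at most $T/R$ times in expectation, and for every reader fixed in advance and every $y\in K$,*
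$$\sum_{t=1}^T\mathbf E[c_t\cdot\hat x_{a_t}]\le\sum_{t=1}^Tc_t\cdot y+O\left(R+\sqrt{D\ln\left(2+D/R^2\right)}\right).$$

The theorem counts changes of the published decision. It does not bound optimization calls, since the refresh tests use the mean of a perturbed leader.

*Proof.* We first show that, in the setting of Theorem A.2,
$$P:=\sum_{t=1}^{T-1}\|\bar x_{t+1}-\bar x_t\|_*\le T/R.\tag{17}$$
Let $\pi_k=w_k/V_t$ be the normalized weights at the start of round $t$, and let $\pi_k'$ be those at the start of round $t+1$. As before, $A$ is the set of checkpoints refreshed in round $t$. Define
$$\bar m_t=\sum_k\pi_k\bar y_k,\qquad Q_t=\sum_k\pi_k\|\bar y_k-\bar x_t\|_*,\qquad Q_t'=\sum_{k\notin A}\pi_k'\|\bar y_k-\bar x_t\|_*.$$
Then
$$\bar m_t-\bar m_{t+1}=\sum_{k\in A}\pi_k(\bar y_k-\bar x_t)+\sum_{k\notin A}(\pi_k-\pi_k')(\bar y_k-\bar x_t).$$
All coefficients are nonnegative, so this vector has dual norm at most $Q_t-Q_t'$. Also $Q_{t+1}\le Q_t'+\|\bar x_{t+1}-\bar x_t\|_*$ and $Q_1=0$. Summing shows that the path $(\bar m_t)$ has length at most $P$.

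The path $\theta_t=-H_{t-1}/V_t$ has length at most
$$\sum_t\frac{\|h_t\|_*}{V_{t+1}}+T\sum_t\Big(\frac1{V_t}-\frac1{V_{t+1}}\Big)\le\frac{2T}R.$$
By (2), $3\bar x_t=\theta_t-\bar m_t$. Hence $3P\le2T/R+P$, which proves (17).

Next we choose the regularizer. Translate $K$ so that it contains $0$, which does not affect regret. Let $M(v)$ maximize $v\cdot x$ over $x\in K$, with a fixed rule for ties. For $p$ uniform on $[-\frac12,\frac12)^n$, define
$$G(v)=\mathbf E\max_{x\in K}(v+p)\cdot x.$$
The maximizer is almost surely unique, so $G$ is differentiable with $\nabla G(v)=\mathbf E\,M(v+p)$. The laws of $v+p$ and $v'+p$ have total variation distance at most $\|v-v'\|_1$, which gives $\|\nabla G(v)-\nabla G(v')\|_\infty\le\|v-v'\|_1$. By Lemma A.1, the conjugate of $G$ is 1-strongly convex in $\|\cdot\|_\infty$. Moreover,
$$\max_{x\in K}v\cdot x\le G(v)\le\max_{x\in K}v\cdot x+\tfrac12,$$
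so this conjugate has domain $\operatorname{conv}K$ and takes values in $[-\frac12,0]$ there. Subtracting its minimum gives a normalized regularizer $\varphi$ with $\nabla\bar\varphi=\nabla G$.

Run `checkpoint-mirror-descent` with $\varphi$ on $\operatorname{conv}K$. Draw $p$ once, let $\gamma_t$ be the unique point of the grid $p+\mathbb Z^n$ in $\bar x_t+[-\frac12,\frac12)^n$, and publish $\hat x_t=M(\gamma_t)$. The dual points do not depend on $p$, so $\gamma_t-\bar x_t$ is uniform on the cube and $\mathbf E\hat x_t=x_t$. The regret bound follows from Theorem A.2 by linearity. Finally, $\Pr[\gamma_{t+1}\ne\gamma_t]\le\|\bar x_{t+1}-\bar x_t\|_1$, so (17) bounds the expected number of changes. ■
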